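# Reasoning with Topological and Directional Constraints: A Dichotomy for Subclasses Containing the Basic Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider RCC8 constraints on bounded, possibly disconnected regions, together with Rectangle Algebra constraints on their minimum bounding rectangles. Polynomial algorithms were known for complete networks of basic relations, and for certain subclasses whose directional relations lie in the coarse algebra DIR49.

This paper classifies the joint satisfaction problem for all pairs of subclasses that contain the basic relations. The problem is solvable in cubic time if the topological subclass lies in one of $\widehat{\mathcal H}_8$, $\mathcal Q_8$, $\mathcal C_8$ and all directional relations are ORD-Horn. Otherwise it is NP-complete. The result holds in every fixed dimension $d\ge2$, and the algorithm is bipath-consistency supplemented by two rules about corners. We also answer a question of Li and Cohn by showing that bipath-consistency does not separate $\mathcal C_8$ from DIR49.

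## 1 Introduction

A qualitative description of a scene usually says both how objects touch and where they lie. The first kind of information is commonly expressed in the RCC8 algebra [12]. The second can be expressed in the Extended Rectangle Algebra (ERA), which applies the Rectangle Algebra [2] to the minimum bounding rectangles of regions.

Taken alone, each calculus is well understood. RCC8 has three maximal tractable subclasses containing the basic relations, namely $\widehat{\mathcal H}_8$, $\mathcal Q_8$ and $\mathcal C_8$ [13]. The Rectangle Algebra has one, the class $\mathcal{OH}$ of ORD-Horn relations [3]. These facts do not settle the *joint satisfaction problem* (JSP), which asks for one family of regions satisfying constraints of both kinds. Indeed, for a different direction calculus, joining two tractable basic networks already gives an NP-complete problem [9].

Li and Cohn [7] proved that the algorithm BIPATH-CONSISTENCY *separates* $\widehat{\mathcal H}_8$ and $\mathcal Q_8$ from a subalgebra DIR49 of ERA: after it has run, the two networks may be solved independently. They deduced a cubic algorithm for $\widehat{\mathcal H}_8$ with a subclass $\mathcal H_7\otimes\mathcal H_7$ of DIR49. They left open the separability of $\mathcal C_8$ and asked for larger tractable subclasses. DIR49 cannot say that one projection meets, starts or finishes another. Liu, Li and Renz [9] handled such relations in complete networks of basic constraints.

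Our main result (Theorems 4.1 and 4.2) is the following.

> Fix $d\ge2$. Let $\mathcal S$ be a set of RCC8 relations and $\mathcal T$ a set of ERA relations on bounded regions of $\mathbb R^d$, each containing all basic relations. If $\mathcal S$ is contained in $\widehat{\mathcal H}_8$, $\mathcal Q_8$ or $\mathcal C_8$, and $\mathcal T\subseteq\mathcal{OH}$, then the JSP over $\mathcal S$ and $\mathcal T$ is decidable in $O(n^3)$ time for $n$ variables. Otherwise it is NP-complete.

The new part is the algorithm. It covers every case not excluded by the hardness results of [3, 13].

We also extend the separation theorem of [7] from the $2^{49}$ relations of DIR49 to a class of $2^{81}3^{44}$ plane relations (Theorem 5.1). In contrast, BIPATH-CONSISTENCY does not separate $\mathcal C_8$ from DIR49. Unless P = NP, neither does any polynomial-time algorithm that returns an equivalent network on the same variables (Theorems 5.2 and 5.3).

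Section 2 introduces the calculi. Section 3 describes their interaction and gives the algorithm. Section 4 proves the dichotomy, and Section 5 treats separation. Related work and conclusions follow in Sections 6 and 7. Two longer proofs are in the appendices.

## 2 Qualitative Calculi

Fix $d\ge2$. A *region* is a nonempty bounded regular closed subset of $\mathbb R^d$. We write $a^\circ$ for the interior of $a$, $\alpha^\sim$ for the converse of a relation $\alpha$, and $\top$ for the universal relation. The relations of a calculus are the unions of its basic relations. The *weak composition* $\alpha\circ_w\beta$ is the union of the basic relations that intersect $\alpha\circ\beta$.

### 2.1 RCC8 Algebra

For regions $a,b$, define

$$a\mathbf Cb\iff a\cap b\ne\varnothing,\qquad a\mathbf Ob\iff a^\circ\cap b^\circ\ne\varnothing,$$
$$a\mathbf Pb\iff a\subseteq b,\qquad a\mathbf Nb\iff a\subseteq b^\circ.$$

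The basic relations of RCC8 are equality $\mathbf{EQ}$, the relations

$$\mathbf{DC}=\top\setminus\mathbf C,\quad \mathbf{EC}=\mathbf C\setminus\mathbf O,\quad \mathbf{PO}=\mathbf O\setminus(\mathbf P\cup\mathbf P^\sim),$$
$$\mathbf{NTPP}=\mathbf N,\quad \mathbf{TPP}=\mathbf P\setminus(\mathbf N\cup\mathbf{EQ}),$$

and the converses of the last two. Put $\mathbf{PP}=\mathbf{TPP}\cup\mathbf{NTPP}$ and $\mathbf{TP}=\mathbf{TPP}\cup\mathbf{EQ}$.

The three classes of Renz [13] can be described as follows. Each requires that a relation $\theta$ intersecting both $\mathbf{PP}$ and $\mathbf{PP}^\sim$ contain $\mathbf{PO}$. Each imposes one further requirement:

- $\widehat{\mathcal H}_8$: if $\mathbf{NTPP}\cup\mathbf{EQ}\subseteq\theta$ then $\mathbf{TPP}\subseteq\theta$, and likewise for the converses;
- $\mathcal Q_8$: if $\theta$ contains $\mathbf{EQ}$ and intersects $\mathbf{PP}\cup\mathbf{PP}^\sim$, then $\mathbf{PO}\subseteq\theta$;
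- $\mathcal C_8$: if $\theta$ contains $\mathbf{EC}$ and intersects $\mathbf P\cup\mathbf P^\sim$, then $\mathbf{PO}\subseteq\theta$.

**Theorem 2.1** ([13]). *Suppose a set $\mathcal S$ of RCC8 relations contains the basic relations and is contained in none of $\widehat{\mathcal H}_8,\mathcal Q_8,\mathcal C_8$. Then satisfiability of finite sets of constraints over $\mathcal S$ is NP-hard.*

### 2.2 The Extended Rectangle Algebra

A *box* is a product of $d$ compact intervals of positive length. The least box containing a region $a$ is written

$$\mathsf{MBR}(a)=I_1(a)\times\dots\times I_d(a),\qquad I_t(a)=[a_t^-,a_t^+].$$

For $\sigma\in\{-,+\}^d$, its $\sigma$-corner is $c_\sigma(a)=(a_1^{\sigma_1},\dots,a_d^{\sigma_d})$. This point need not belong to $a$.

Allen's basic interval relations [1] are $\mathsf b$ (before), $\mathsf m$ (meets), $\mathsf o$ (overlaps), $\mathsf s$ (starts), $\mathsf d$ (during), $\mathsf f$ (finishes), their converses $\mathsf{bi},\dots,\mathsf{fi}$, and $\mathsf{eq}$. The basic ERA relation $\beta_1\otimes\dots\otimes\beta_d$ holds between $a$ and $b$ if $I_t(a)\,\beta_t\,I_t(b)$ for every $t$. On boxes, ERA is the Block Algebra, or the Rectangle Algebra when $d=2$.

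In the plane, DIR49 consists of the unions of products $\alpha\otimes\beta$ whose factors are among

$$\mathsf b,\quad \mathsf m\cup\mathsf o,\quad \mathsf s\cup\mathsf d\cup\mathsf f,\quad \mathsf{eq}$$

and their converses.

An ERA relation is *ORD-Horn* (cf. [10]) if it is defined by a conjunction of clauses

$$x_1=y_1\wedge\dots\wedge x_m=y_m\ \to\ B\qquad(m\ge0),\tag{1}$$

where $B$ is $\bot$ or an inequality $x\le y$. Each comparison is between endpoints on the same axis, one from each argument. Other comparisons would add nothing. Those within one interval have fixed truth values. So do those across axes, once the coordinates on different axes have been translated far apart.

We write $\mathcal{OH}$ for this class. It contains all products of ORD-Horn interval relations, and also non-product relations such as $(\mathsf d\otimes\mathsf d)\cup(\mathsf{eq}\otimes\mathsf{eq})$.

**Theorem 2.2** ([3, Corollary 6.10]). *Suppose a set $\mathcal T$ of Block Algebra relations contains the basic relations and a relation that is not ORD-Horn. Then satisfiability of finite sets of constraints over $\mathcal T$ is NP-hard.*

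The same holds for ERA, since boxes are regions and ERA relations depend only on bounding boxes.

### 2.3 Joint Networks and Bipath-Consistency

An instance of $\mathrm{JSP}(\mathcal S,\mathcal T)$ is a finite set of constraints from $\mathcal S$ and $\mathcal T$ on variables $v_1,\dots,v_n$. We represent it as a *joint network* $\mathcal N_{top}\uplus\mathcal N_{dir}$, with an RCC8 label $\theta_{ij}$ and an ERA label $\delta_{ij}$ on each pair. Missing constraints are read as $\top$, and constraints on the same pair are intersected. We always maintain

$$\theta_{ji}=\theta_{ij}^\sim,\qquad \delta_{ji}=\delta_{ij}^\sim,\qquad \theta_{ii}\subseteq\mathbf{EQ},\qquad\delta_{ii}\subseteq\mathsf{eq}\otimes\dots\otimes\mathsf{eq}.$$

This normalization does not lead outside $\widehat{\mathcal H}_8,\mathcal Q_8,\mathcal C_8$ or $\mathcal{OH}$.

A network *refines* another if its labels are contained in those of the other. A *scenario* is a network with basic labels. Two networks are *equivalent* if they have the same solutions.

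Let $\mathrm{RCC}(\delta)$ be the least RCC8 relation containing $\delta$, and $\mathrm{ERA}(\theta)$ the least ERA relation containing $\theta$. BIPATH-CONSISTENCY [5, 7] applies the following updates until nothing changes:

$$\theta_{ij}\leftarrow\theta_{ij}\cap\mathrm{RCC}(\delta_{ij}),\qquad \delta_{ij}\leftarrow\delta_{ij}\cap\mathrm{ERA}(\theta_{ij}),\tag{2}$$
$$\theta_{ij}\leftarrow\theta_{ij}\cap(\theta_{ik}\circ_w\theta_{kj}),\qquad \delta_{ij}\leftarrow\delta_{ij}\cap(\delta_{ik}\circ_w\delta_{kj}).\tag{3}$$

A network is *bi-closed* if it is fixed by (2), *path-consistent* if it is fixed by (3), and *bipath-consistent* if it is both.

## 3 Interaction between RCC8 and ERA Relations

### 3.1 Boxes That Fit a Scenario

Given an RCC8 scenario, we write $\mathbf C(i,j)$ for $\theta_{ij}\subseteq\mathbf C$, and similarly for other relations.

**Definition 3.1.** An RCC8 scenario is *coherent* if, for all $i,j,k$:

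- (A1) $\mathbf P(i,j)\wedge\mathbf P(j,k)\to\mathbf P(i,k)$;
- (A2) $\mathbf C(i,j)\wedge\mathbf P(j,k)\to\mathbf C(i,k)$;
- (A3) $\mathbf O(i,j)\wedge\mathbf P(j,k)\to\mathbf O(i,k)$;
- (A4) $\mathbf C(i,j)\wedge\mathbf N(j,k)\to\mathbf O(i,k)$;
- (A5) $\mathbf P(i,j)\wedge\mathbf N(j,k)\to\mathbf N(i,k)$, and $\mathbf N(i,j)\wedge\mathbf P(j,k)\to\mathbf N(i,k)$.

These implications are true of all regions. For (A4), note that an open set meeting a regular closed set meets its interior.

**Definition 3.2.** Consider an RCC8 scenario and boxes $r_1,\dots,r_n$. A point $p$ is *pinned to* $i$ if $r_i\cap r_j=\{p\}$ for some $j$ with $\mathbf C(i,j)$. The boxes *fit* the scenario if, for all $i,j$:

- (B1) $\mathbf C(i,j)$ implies $r_i\cap r_j\ne\varnothing$;
- (B2) $\mathbf O(i,j)$ implies $r_i^\circ\cap r_j^\circ\ne\varnothing$;
- (B3) $\mathbf P(i,j)$ implies $r_i\subseteq r_j$;
- (B4) $\mathbf N(i,j)$ implies $r_i\subseteq r_j^\circ$;
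- (B5) if some point is pinned to both $i$ and $j$, then $\mathbf C(i,j)$.

In the plane, the next theorem is essentially the criterion for basic networks in [4, 9]. Appendix A proves it in the form needed here.

**Theorem 3.1.** *An RCC8 scenario has a solution $\{a_i\}$ with $\mathsf{MBR}(a_i)=r_i$ for all $i$ if and only if it is coherent and the boxes $r_i$ fit it. In that case each $a_i$ can be chosen to be a finite union of convex polytopes.*

*Remark* 3.1. Put $h(i)=|\{j:\mathbf P(j,i)\}|$. In a coherent scenario, $\mathbf P(i,j)$ implies $h(i)\le h(j)$, and $\mathbf N(i,j)$ implies $h(i)<h(j)$. So the cubes $[-h(i),h(i)]^d$ fit the scenario, and it is satisfiable in our universe. Every scenario satisfiable in the usual topological semantics of RCC8 is coherent. Hence Theorem 2.1 applies to bounded regions of $\mathbb R^d$.

### 3.2 Corner-Consistency

Bipath-consistency can miss a violation of (B5) [7, Examples 4.1 and 4.2]. To enforce this condition, we use the fact that

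$$r_i\cap r_j=\{p\}\iff p=c_\sigma(r_i)=c_{-\sigma}(r_j)\text{ for some }\sigma.\tag{4}$$

Indeed, two intervals of positive length share exactly one point if and only if they meet end to end.

An *atom* on $(v_i,v_j)$ is either an RCC8 statement $\varphi(v_i,v_j)$, or a comparison by $=$ or $\le$ between endpoints of $v_i$ and $v_j$ on one axis. The former is *entailed* if $\theta_{ij}\subseteq\varphi$. The latter is *entailed* if every pair in $\delta_{ij}$ satisfies it. Thus entailment is read from a single label. An equality of corners abbreviates $d$ atoms.

**Definition 3.3.** The algorithm CORNER-CONSISTENCY keeps a set of *marked* pairs $(i,\sigma)$, initially empty. It applies (2), (3) and the following rules until nothing changes:

- (K1) if $\mathbf C(v_i,v_j)$ and $c_\sigma(v_i)=c_{-\sigma}(v_j)$ are entailed, mark $(i,\sigma)$;
- (K2) if $(i,\sigma)$ and $(j,\tau)$ are marked and $c_\sigma(v_i)=c_\tau(v_j)$ is entailed, set $\theta_{ij}\leftarrow\theta_{ij}\cap\mathbf C$.

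It *accepts* if no final label is empty.

**Lemma 3.1.** *CORNER-CONSISTENCY preserves the set of solutions and, for fixed $d$, runs in $O(n^3)$ time.*

*Proof.* Updates (2) and (3) preserve solutions. Suppose (K1) marks $(i,\sigma)$. In any solution, $a_i\cap a_j$ is nonempty and, by (4), contained in $\{c_\sigma(a_i)\}$. Hence $c_\sigma(a_i)\in a_i$. It follows that (K2) preserves solutions too.

There are $O(n^3)$ rule instances, each taking constant time by table lookup. Put all of them in a queue, and reinsert an instance whenever a label or mark that it reads changes. Each change causes $O(n)$ insertions. Each label shrinks at most $13^d$ times, and there are at most $2^dn$ marks. So there are $O(n^2)$ changes. □

## 4 Combining Topological and Directional Constraints

Throughout this section, $\mathcal K$ is one of $\widehat{\mathcal H}_8,\mathcal Q_8,\mathcal C_8$. From an accepted network we extract an RCC8 scenario and a family of boxes, and we show that the boxes fit the scenario.

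### 4.1 Features of RCC8 Relations

Table 1 assigns to each class a list of relations, called its *features*. For an RCC8 relation $\theta$, let $F(\theta)$ be the set of features of $\mathcal K$ that contain $\theta$.

Table 1: The features of each class and the sets $F(\beta)$ for basic $\beta$. The rows for $\mathbf{TPP}^\sim$ and $\mathbf{NTPP}^\sim$ are obtained by taking converses.

| | $\widehat{\mathcal H}_8$ | $\mathcal Q_8$ | $\mathcal C_8$ |
|---|---|---|---|
| features | $\mathbf{C,O,P,P^\sim,N,N^\sim}$ | $\mathbf{C,O,PP,PP^\sim,N,N^\sim,EQ}$ | $\mathbf{C,EC,P,P^\sim,TP,TP^\sim}$ |
| $\mathbf{DC}$ | none | none | none |
| $\mathbf{EC}$ | $\mathbf C$ | $\mathbf C$ | $\mathbf{C,EC}$ |
| $\mathbf{PO}$ | $\mathbf{C,O}$ | $\mathbf{C,O}$ | $\mathbf C$ |
| $\mathbf{TPP}$ | $\mathbf{C,O,P}$ | $\mathbf{C,O,PP}$ | $\mathbf{C,P,TP}$ |
| $\mathbf{NTPP}$ | $\mathbf{C,O,P,N}$ | $\mathbf{C,O,PP,N}$ | $\mathbf{C,P}$ |
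| $\mathbf{EQ}$ | $\mathbf{C,O,P,P^\sim}$ | $\mathbf{C,O,EQ}$ | $\mathbf{C,P,P^\sim,TP,TP^\sim}$ |

**Lemma 4.1.** *For every nonempty RCC8 relation $\theta$ there is a unique basic relation $g(\theta)$ with $F(g(\theta))=F(\theta)$. We have $g(\theta^\sim)=g(\theta)^\sim$. If $\theta\subseteq\theta'\in\mathcal K$, then $g(\theta)\subseteq\theta'$.*

*Proof.* The eight sets $F(\beta)$ are distinct. We list the pairs of basic relations whose sets are incomparable, together with the basic relation whose set is their intersection.

- In all three classes, a basic relation in $\mathbf{PP}$ and one in $\mathbf{PP}^\sim$ give $\mathbf{PO}$.
- In $\widehat{\mathcal H}_8$, $\mathbf{EQ}$ and $\mathbf{NTPP}$ give $\mathbf{TPP}$, and likewise for the converses.
- In $\mathcal Q_8$, $\mathbf{EQ}$ and a basic relation in $\mathbf{PP}\cup\mathbf{PP}^\sim$ give $\mathbf{PO}$.
- In $\mathcal C_8$, $\mathbf{EC}$ and a basic relation in $\mathbf P\cup\mathbf P^\sim$ give $\mathbf{PO}$.

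By the definitions in Section 2.1, the family $\{F(\beta):\beta\subseteq\theta'\text{ basic}\}$ is therefore closed under intersection whenever $\theta'\in\mathcal K$. Since $F(\theta)=\bigcap_{\beta\subseteq\theta}F(\beta)$, this family contains $F(\theta)$ if $\theta\subseteq\theta'$. This proves the last assertion, and the case $\theta'=\top$ proves existence. The assertion about converses holds because each list of features is closed under converse. □

### 4.2 Constructing a Scenario and Its Boxes

In this subsection we fix a bipath-consistent network with no empty label. Its labels need not belong to any particular class.

**Definition 4.1.** A *local rule* is an implication $A_1\wedge\dots\wedge A_m\to B$ that is true of all regions, where each $A_l$ is an atom and $B$ is an atom or $\bot$. It must have one of two forms:

1. it involves two region variables;
2. it involves three region variables, and its atoms are all RCC8 statements or all endpoint comparisons.

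**Lemma 4.2.** *Substitute network variables, not necessarily distinct, into a local rule. If all premises are entailed, then the conclusion is not $\bot$ and is entailed.*

*Proof.* Suppose the conclusion $B$ is an RCC8 statement on $(v_i,v_j)$, and take any basic $\beta\subseteq\theta_{ij}$.

For a rule of the first form, bi-closedness gives a pair of regions in $\beta\cap\delta_{ij}$. For a rule of the second form, with third variable $v_k$, path-consistency gives regions $a,b,c$ with $(a,b)\in\beta$, $(a,c)\in\theta_{ik}$ and $(c,b)\in\theta_{kj}$. In either case these regions satisfy the premises, and hence $B$. The truth value of $B$ is constant on $\beta$, and $\beta$ was arbitrary. So $B$ is entailed.

If $B$ is an endpoint comparison, exchange the roles of $\theta$ and $\delta$. If $B=\bot$, the same construction, started from any basic relation in the relevant nonempty label, gives regions that violate the rule. □

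Define an RCC8 scenario $\mathcal N^*_{top}$ by $\theta^*_{ij}=g(\theta_{ij})$.

To define the boxes, fix an axis and consider the $2n$ endpoint symbols on it. Write $x\preceq y$ if $x\le y$ is entailed. The diagonal labels show that $\preceq$ is reflexive, and that each lower endpoint strictly precedes its own upper endpoint. By Lemma 4.2, $\preceq$ is transitive. Identify symbols that precede each other, extend the resulting partial order to a linear order, and number its elements consecutively. Doing this on every axis gives boxes $r^*_1,\dots,r^*_n$.

The construction has three properties:

- (G1) a feature holds of a pair in $\mathcal N^*_{top}$ if and only if it is entailed;
- (G2) an endpoint equality holds of the boxes if and only if it is entailed;
- (G3) every entailed endpoint inequality holds of the boxes.

Call a local rule *admissible* if all its RCC8 atoms are features and none of its premises is an inequality. *Every admissible rule holds in the structure formed by $\mathcal N^*_{top}$ and $\{r_i^*\}$.* Indeed, premises that hold there are entailed by (G1) and (G2). The conclusion is then entailed by Lemma 4.2, and so it holds by (G1)–(G3).

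**Lemma 4.3.** *The scenario $\mathcal N^*_{top}$ is coherent, and the boxes $r_i^*$ satisfy (B1)–(B4) for it.*

*Proof.* We derive each condition from admissible rules.

*The class $\widehat{\mathcal H}_8$.* Conditions (A1)–(A5) are admissible rules as they stand. Conditions (B1) and (B3) follow from the rules

$$\mathbf C(u,v)\to u_t^-\le v_t^+,\qquad \mathbf P(u,v)\to v_t^-\le u_t^-,\qquad \mathbf P(u,v)\to u_t^+\le v_t^+,$$

taken for every axis $t$. The first is applied to both orders of a pair. The rules

$$\mathbf O(u,v)\wedge u_t^-=v_t^+\to\bot,\qquad \mathbf N(u,v)\wedge u_t^e=v_t^e\to\bot\quad(e\in\{-,+\})$$

make these inequalities strict as required by (B2) and (B4).

*The class $\mathcal Q_8$.* Of the relations used above, only $\mathbf P=\mathbf{PP}\cup\mathbf{EQ}$ is not a feature. Split each premise $\mathbf P$ into the cases $\mathbf{PP}$ and $\mathbf{EQ}$. The only rule with conclusion $\mathbf P$ is (A1). There we conclude $\mathbf{EQ}$ if both premises are $\mathbf{EQ}$, and $\mathbf{PP}$ otherwise. The resulting rules are admissible and imply the original ones.

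*The class $\mathcal C_8$.* The rules for (A1), (A2), (B1) and (B3) remain admissible. So are the following, where a conjunctive conclusion abbreviates two rules:

$$\begin{aligned}
\mathbf C(u,v)\wedge\mathbf P(v,w)\wedge\mathbf{EC}(u,w)&\to\mathbf{EC}(u,v)\wedge\mathbf{TP}(v,w),\\
\mathbf P(u,v)\wedge\mathbf P(v,w)\wedge\mathbf{TP}(u,w)&\to\mathbf{TP}(u,v)\wedge\mathbf{TP}(v,w),\\
\mathbf C(u,v)\wedge u_t^-=v_t^+&\to\mathbf{EC}(u,v),\\
\mathbf P(u,v)\wedge u_t^e=v_t^e&\to\mathbf{TP}(u,v).
\end{aligned}$$

To see this, recall that $\mathbf O=\mathbf C\setminus\mathbf{EC}$ and $\mathbf N=\mathbf P\setminus\mathbf{TP}$. Given (A2), the first line is equivalent by contraposition to (A3) together with (A4). Given (A1), the second is equivalent to (A5). The last two are equivalent to the two rules with conclusion $\bot$ above. These equivalences show both that the new rules are true of regions and that they yield the remaining conditions. □

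**Lemma 4.4.** *If $\delta_{ij}\subseteq\delta'\in\mathcal{OH}$, then $(r_i^*,r_j^*)\in\delta'$.*

*Proof.* Take a clause (1) in the definition of $\delta'$ whose premises hold of $(r_i^*,r_j^*)$. By (G2), every pair in $\delta_{ij}$ satisfies the premises. Every such pair also satisfies the clause, and hence its conclusion. Since $\delta_{ij}\ne\varnothing$, the conclusion is an entailed inequality. It holds of the boxes by (G3). □

**Lemma 4.5.** *If the network is an accepted output of CORNER-CONSISTENCY, then the boxes $r_i^*$ satisfy (B5) for $\mathcal N^*_{top}$.*

*Proof.* Let $p$ be pinned to $i$. By (4), there are $k$ and $\sigma$ such that $\mathbf C(i,k)$ holds in $\mathcal N^*_{top}$ and $p=c_\sigma(r_i^*)=c_{-\sigma}(r_k^*)$. The relation $\mathbf C$ is a feature of every class. So the premises of (K1) are entailed by (G1) and (G2), and $(i,\sigma)$ is marked.

If $p$ is also pinned to $j$, the same argument gives a marked pair $(j,\tau)$ with $p=c_\tau(r_j^*)$. By (G2), $c_\sigma(v_i)=c_\tau(v_j)$ is entailed. Rule (K2) gives $\theta_{ij}\subseteq\mathbf C$, and (G1) gives $\theta^*_{ij}\subseteq\mathbf C$. □

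### 4.3 The Dichotomy

**Theorem 4.1.** *Fix $d\ge2$. Let $\mathcal N_{top}$ be over one of $\widehat{\mathcal H}_8,\mathcal Q_8,\mathcal C_8$, and let $\mathcal N_{dir}$ be over $\mathcal{OH}$. Then $\mathcal N_{top}\uplus\mathcal N_{dir}$ is satisfiable if and only if CORNER-CONSISTENCY accepts it. In particular, satisfiability is decidable in $O(n^3)$ time.*

*Proof.* Lemma 3.1 gives the time bound and shows that satisfiable networks are accepted.

Suppose the algorithm accepts, and construct $\mathcal N^*_{top}$ and $\{r_i^*\}$ from its output. The output refines the input. Hence $\mathcal N^*_{top}$ refines $\mathcal N_{top}$ by Lemma 4.1, and the boxes solve $\mathcal N_{dir}$ by Lemma 4.4. By Lemmas 4.3 and 4.5, the scenario is coherent and the boxes fit it. Theorem 3.1 provides a solution of $\mathcal N^*_{top}$ with bounding boxes $r_i^*$. It solves both input networks. □

**Theorem 4.2.** *Fix $d\ge2$. Let $\mathcal S$ and $\mathcal T$ be sets of RCC8 and ERA relations, each containing all basic relations. If $\mathcal S$ is contained in one of $\widehat{\mathcal H}_8,\mathcal Q_8,\mathcal C_8$, and $\mathcal T\subseteq\mathcal{OH}$, then $\mathrm{JSP}(\mathcal S,\mathcal T)$ is decidable in cubic time. Otherwise it is NP-complete.*

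*Proof.* The first assertion is Theorem 4.1. In the other cases, Theorem 2.1 or Theorem 2.2 gives NP-hardness. For membership in NP, guess a basic relation in every label and apply Theorem 4.1. □

## 5 Further Discussions

Separation is also of interest when the directional constraints are intractable. We say that an algorithm *separates* $\mathcal S$ from $\mathcal T$ if it transforms every joint network over these classes into an equivalent joint network on the same variables, which is satisfiable whenever its two components are independently satisfiable.

### 5.1 Beyond DIR49

For a basic ERA relation $\beta$, obtain $\iota(\beta)$ by replacing every factor $\mathsf m$ by $\mathsf o$ and every factor $\mathsf{mi}$ by $\mathsf{oi}$. Call $\delta$ *inflatable* if $\iota(\beta)\subseteq\delta$ for all basic $\beta\subseteq\delta$.

Every DIR49 relation is inflatable. In the plane, $\iota$ has 81 fibres of size one, 36 of size two and 4 of size four. Hence there are $2^{81}3^{36}9^4=2^{81}3^{44}$ inflatable relations.

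**Theorem 5.1.** *For every $d\ge2$, BIPATH-CONSISTENCY separates each of $\widehat{\mathcal H}_8$ and $\mathcal Q_8$ from the inflatable relations.*

*Proof.* Let $\theta_{ij},\delta_{ij}$ be the output labels, and suppose both output components are satisfiable. The scenario $\theta^*_{ij}=g(\theta_{ij})$ is coherent by Lemma 4.3, and it refines the topological input by Lemma 4.1. For these two classes, if $\theta^*_{ij}$ is contained in $\mathbf C$, $\mathbf P$ or $\mathbf N$, then so is $\theta_{ij}$.

Take any box solution $\{r_i\}$ of the directional output. By bi-closedness, $(r_i,r_j)$ has the same basic ERA relation as some pair of regions in $\theta_{ij}$. So (B1), (B3) and (B4) hold for the scenario.

Now decrease all lower endpoints and increase all upper endpoints by the same sufficiently small $\varepsilon>0$. This changes each basic relation $\beta$ into $\iota(\beta)$. The new boxes therefore solve the directional input and still satisfy (B1), (B3) and (B4). Any two of them that intersect have intersecting interiors. Thus (B2) holds and no point is pinned. Theorem 3.1 gives a joint solution. □

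### 5.2 The Class $\mathcal C_8$

In this subsection $d=2$. A *fork* consists of three variables $a,b,c$ with the $\mathcal C_8$ constraints

$$\theta_{ab}=\theta_{ac}=\mathbf{NTPP}\cup\mathbf{EQ},\qquad \theta_{bc}=\mathbf{PO}\cup\mathbf{NTPP}\cup\mathbf{NTPP}^\sim.$$

Since $b\ne c$, every solution has $a\,\mathbf N\,b$ or $a\,\mathbf N\,c$.

Put $r=[0,1]^2$ and $R=[-1,2]^2$. We use three solutions of the fork:

- State 1: $a=b=r$ and $c=R$;
- State 2: $a=c=r$ and $b=R$;
- State 3: $a=r$, while $b$ and $c$ are obtained from $R$ by cutting off small triangles at different corners.

Any two of $a,b,c$ have equal bounding boxes in some state, although all three never do.

**Theorem 5.2.** *BIPATH-CONSISTENCY does not separate $\mathcal C_8$ from DIR49.*

*Proof.* Take two forks $(a,b,c)$ and $(a',b',c')$, and a seventh variable $z$. Give all remaining pairs the topological label $\mathbf{DC}$. The directional constraints are $\delta_{aa'}=\top\otimes\mathsf{eq}$ and

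$$\delta_{zv}=\begin{cases}(\mathsf{eq}\otimes\mathsf b)\cup(\top\otimes\mathsf{bi}),&v\in\{a,b,c\},\\(\top\otimes\mathsf b)\cup(\mathsf{eq}\otimes\mathsf{bi}),&v\in\{a',b',c'\}.\end{cases}$$

We first show that this network is unsatisfiable. If $z$ is south of $a$, it is not north of the supersets $b,c$ of $a$. Then $I_1(a)=I_1(b)=I_1(c)=I_1(z)$, which is impossible in a fork. Otherwise $z$ is north of $a$, hence of $a'$, and the same contradiction arises in the second fork.

Next consider six box configurations. In three of them, $a,b,c$ all have box $r$, the second fork has the boxes of State 1, 2 or 3, and $z=[0,1]\times[-5,-4]$. In the other three, the forks exchange roles and $z=[0,1]\times[4,5]$. Each configuration solves $\mathcal N_{dir}$. Let $\mathcal N'_{dir}$ label each pair with the union of the basic relations it takes in the six configurations.

In each of $\mathcal N_{top}$ and $\mathcal N'_{dir}$, every basic relation of every label occurs in a solution of that network. So both are satisfiable and path-consistent. Their union is also bi-closed. Within a fork, States 1–3 witness every basic relation of both labels. On the other pairs, $\mathbf{DC}$ intersects every basic ERA relation by Theorem 3.1.

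Thus $\mathcal N_{top}\uplus\mathcal N'_{dir}$ is a bipath-consistent refinement of the input. Since (2) and (3) are monotone, it also refines the output. Both components of the output are therefore satisfiable. □

Stronger polynomial-time propagation is unlikely to help.

**Theorem 5.3.** *Unless P = NP, no polynomial-time algorithm separates $\mathcal C_8$ from DIR49.*

*Proof.* See Appendix B. □

## 6 Related Work

Gerevini and Renz [5] introduced BIPATH-CONSISTENCY to combine topology with size. Li and Cohn [7] applied it to directions. Theorem 4.1 extends their Corollary 6.1 from $\widehat{\mathcal H}_8$ with $\mathcal H_7\otimes\mathcal H_7$ to all three RCC8 classes with all of $\mathcal{OH}$. Theorem 5.1 extends their Theorem 6.4, using a variant of their idea of perturbing boundary relations.

The other closest work is that of Liu, Li and Renz [9] and its journal version with Cohn [4]. It identifies contacts at corners as the obstruction for basic networks in the plane, solves those networks in polynomial time, and places the general problem in NP. Condition (B5) is their idea. Our contribution is that this obstruction can be propagated through disjunctive constraints without search. To our knowledge, the maximal tractable combinations had not been determined.

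Cohen-Solal, Bouzid and Niveau [15] give general conditions under which algebraic closure decides a combined calculus. That method does not yield Theorem 4.1, because bipath-consistency is incomplete here even for basic networks.

Several of our tools have earlier sources. Renz and Nebel [14] analysed $\widehat{\mathcal H}_8$ through Horn formulas. On each of the three classes, $g$ is the refinement map of Renz [13]. Keeping endpoints distinct unless their equality is forced is standard for ORD-Horn and preconvex relations [2, 8, 10]. Exchanging only entailed atoms between two theories is in the spirit of Nelson and Oppen [11]. The nested neighbourhoods in Appendix A follow the construction in [7, Appendix B].

## 7 Conclusion and Future Work

For subclasses containing the basic relations, joining RCC8 with ERA creates no new hard cases. In every fixed dimension $d\ge2$, one cubic algorithm solves all three maximal combinations. Separation distinguishes the classes more finely: $\widehat{\mathcal H}_8$ and $\mathcal Q_8$ are separated from DIR49 by bipath-consistency, while $\mathcal C_8$ is not.

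Our construction uses disconnected regions, so the results do not address connected ones. We have also not classified languages that omit basic relations, or that allow disjunctions mixing topological and directional statements.

## A Proof of Theorem 3.1

*Necessity.* Conditions (A1)–(A5) and (B1)–(B4) hold for all regions and their bounding boxes. If $p$ is pinned to $i$ through $k$, then $\varnothing\ne a_i\cap a_k\subseteq\{p\}$, so $p\in a_i$. This gives (B5).

*Sufficiency.* We choose finitely many distinct points, called *sites*. Each site has a set of indices, called its *seeds*.

1. Every pinned point is a site. Its seeds are the indices to which it is pinned.
2. For each $i$ and each facet of $r_i$, choose a *facet site* on that facet, with sole seed $i$.
3. For $i\ne j$ with $\mathbf C(i,j)$ and $r_i\cap r_j$ infinite, choose a site in $r_i\cap r_j$ with seeds $i,j$.
4. For $i\ne j$ with $\mathbf O(i,j)$, choose an *overlap site* in $r_i^\circ\cap r_j^\circ$ with seeds $i,j$.

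The choices in 2–4 are made from infinite sets, by $d\ge2$ and (B2). So the sites can be kept distinct. Each site lies in the box of each of its seeds. Any two seeds $i,j$ of one site satisfy $\mathbf C(i,j)$; for pinned points this is (B5). Conversely, by (B1), any $i,j$ with $\mathbf C(i,j)$ are seeds of a common site.

Let $Q_p(m)$ be the closed cube with centre $p$ and half-side $m\varepsilon$. Choose $\varepsilon>0$ so small that the cubes $Q_p(n)$ of different sites are disjoint, and $Q_p(n)\subseteq r_k$ whenever $p\in r_k^\circ$.

For each seed $i$ of a site $p$, choose a full-dimensional convex polytope $T_{p,i}$ with $p\in T_{p,i}\subseteq r_i\cap Q_p(1)$, as follows. At an overlap site, take $T_{p,i}=Q_p(1)$ for both seeds. At any other site, take simplices with vertex $p$ that pairwise meet only in $p$. To obtain them, observe that the directions from $p$ into $r_i^\circ$ form a nonempty open subset of the unit sphere. Since $d\ge2$, we can choose distinct such directions for the different seeds, and then short, thin simplices around them.

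Call $k$ *deep at* $p$ if $\mathbf N(i,k)$ for some seed $i$ of $p$. With $h$ as in Remark 3.1, so that $1\le h(k)\le n$, define

$$a_{k,p}=\begin{cases}Q_p(h(k)),&\text{if $k$ is deep at $p$},\\ \bigcup\{T_{p,i}: i\text{ a seed of }p,\ \mathbf P(i,k)\},&\text{otherwise},\end{cases}\qquad a_k=\bigcup_p a_{k,p}.$$

We always have $a_{k,p}\subseteq Q_p(h(k))$. The set $a_{k,p}$ is nonempty exactly when $\mathbf P(i,k)$ for some seed $i$ of $p$, and it then contains $p$.

By (B3), (B4) and the choice of $\varepsilon$, we have $a_k\subseteq r_k$. The facet sites of $k$ belong to $a_k$. Hence $a_k$ is a nonempty finite union of full-dimensional polytopes, and so a region, with $\mathsf{MBR}(a_k)=r_k$.

The relations $\mathbf{P,N,C,O}$, taken in both argument orders, determine the basic RCC8 relation. We check each of them.

*Part.* Suppose $\mathbf P(k,l)$. If $k$ is deep at $p$, then so is $l$ by (A5), and $h(k)\le h(l)$. If only $l$ is deep, then $a_{k,p}\subseteq Q_p(1)\subseteq a_{l,p}$. If neither is deep, (A1) gives $a_{k,p}\subseteq a_{l,p}$. Thus $a_k\subseteq a_l$. Conversely, if $a_k\subseteq a_l$, then $a_l$ contains a facet site of $k$. Its only seed is $k$, so $\mathbf P(k,l)$.

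*Non-tangential part.* Suppose $\mathbf N(k,l)$ and $a_{k,p}\ne\varnothing$. Then $l$ is deep at $p$ by (A5), and $h(k)<h(l)$. Hence $a_{k,p}\subseteq a_l^\circ$, and so $a_k\subseteq a_l^\circ$. Conversely, suppose $\mathbf N(k,l)$ fails, and let $p$ be a facet site of $k$. Then $l$ is not deep at $p$, so $a_l\cap Q_p(n)\subseteq T_{p,k}\subseteq r_k$. As $p$ is on the boundary of $r_k$, we get $p\in a_k\setminus a_l^\circ$.

*Contact.* If $\mathbf C(k,l)$, then $k,l$ are seeds of a common site, which lies in $a_k\cap a_l$. Conversely, if $a_k$ meets $a_l$, then $a_{k,p}$ and $a_{l,p}$ are both nonempty for some $p$. So $p$ has seeds $i,j$ with $\mathbf P(i,k)$ and $\mathbf P(j,l)$. Since $\mathbf C(i,j)$, two applications of (A2) give $\mathbf C(k,l)$.

*Overlap.* If $\mathbf O(k,l)$ and $k\ne l$, both regions contain $Q_p(1)$ for their overlap site $p$. Conversely, suppose their interiors meet. Then $a_{k,p}\cap a_{l,p}$ is infinite for some $p$.

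If $k$ is deep at $p$, take seeds $i,j$ with $\mathbf N(i,k)$ and $\mathbf P(j,l)$. From $\mathbf C(j,i)$ and (A4) we get $\mathbf O(j,k)$, and (A3) then gives $\mathbf O(k,l)$. The case where $l$ is deep is symmetric. If neither is deep, then $T_{p,i}\cap T_{p,j}$ is infinite for some seeds with $\mathbf P(i,k)$ and $\mathbf P(j,l)$. So $i=j$ or $p$ is an overlap site. In both cases $\mathbf O(i,j)$ holds, and two applications of (A3) give $\mathbf O(k,l)$. □

## B Proof of Theorem 5.3

Golumbic and Shamir [6] proved that satisfiability is NP-complete for interval networks whose labels are unions of $\mathsf b$, $\mathsf{bi}$ and the relation of having a common point. Let $M=(\mu_{ij})$ be such a network on $m$ variables.

*The construction.* Take a fork $(a,b,c)$. A gadget $G$ has new variables $p,q,u_1,\dots,u_m$ and the following constraints, all in DIR49:

- $I_1(p)=I_1(a)$ and $I_1(q)=I_1(b)$;
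- $I_1(p)=I_1(q)$ or $I_2(p)=I_2(q)$;
- $I_2(p)\subseteq I_2(u_i)\subseteq I_2(q)$ for all $i$;
- $I_2(u_i)\ne I_2(u_j)$ or $I_1(u_i)\,\mu_{ij}\,I_1(u_j)$, for all $i\ne j$.

Let $G'$ be a copy on fresh variables, with $c$ in place of $b$ and the axes exchanged. Give every pair not inside the fork the topological label $\mathbf{DC}$. Call the resulting joint network $J$.

If $J$ is satisfiable, then so is $M$. Indeed, by symmetry assume $a\,\mathbf N\,b$. Then $I_1(p)\ne I_1(q)$, so $I_2(p)=I_2(q)$. All the intervals $I_2(u_i)$ then coincide, and the intervals $I_1(u_i)$ solve $M$.

*Placements.* We place the variables of $G$ so that their second intervals lie in $[-5,-4]$ and each $I_1(u_i)$ lies in $[4,5]$. The first intervals of $p,q$ copy those of $a,b$. We use two placements.

- In the fixed *idle* placement, the second intervals of $p,u_1,\dots,u_m,q$ increase strictly under inclusion, and $I_1(u_i)=[4,5]$. This satisfies $G$ when $a$ and $b$ both have box $r$.
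- In the *active* placement, all second intervals coincide and the $I_1(u_i)$ solve $M$. It exists whenever $M$ is satisfiable, and it satisfies $G$ for any boxes of $a$ and $b$.

Place $G'$ in the same way, with the axes exchanged.

Let $D^*$ be the ERA scenario in which $a,b,c$ all have box $r$ and both gadgets are idle. Let $T^*$ be the RCC8 scenario given by State 1 on the fork and $\mathbf{DC}$ elsewhere. Both scenarios are satisfiable and computable in polynomial time.

Suppose $M$ is satisfiable. By Theorem 3.1, $J$ then has the following three solutions. Here only pairs inside the fork are in contact, and no point is pinned.

1. The relations and boxes of State 1, with $G$ idle and $G'$ active.
2. Those of State 2, with $G$ active and $G'$ idle.
3. Those of State 3, with both gadgets active.

The first solution realizes $T^*$. Moreover, each label of $D^*$ is realized on its pair in one of the three solutions:

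- For two new variables of $G$, use the first solution. For two new variables of $G'$, use the second.
- Any two fork variables have equal boxes in some solution. This covers the pairs inside the fork. It also covers the pairs formed by a fork variable and $p$, $q$ or one of their copies.
- Every other pair has the same relation in all the placements considered.

*The reduction.* Run a separating algorithm on $J$, and test whether $T^*$ and $D^*$ refine the two components of its output. If $M$ is satisfiable, the output retains the three solutions above, so the test succeeds. If the test succeeds, both output components are satisfiable. Then $J$ is satisfiable by separation, and hence so is $M$. A polynomial-time separating algorithm would therefore give P = NP. □
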